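# Sharp Dini-type conditions for the shifted hyperbolic augmented Lagrangian algorithm with vanishing subproblem errors

Claude

*Autonomous unpublished manuscript*

This article studies when the accumulation points of the shifted hyperbolic augmented Lagrangian algorithm of Rocha, Costa, and Fernandes are global minimizers of a feasible continuous problem on a compact box. When the subproblems are solved globally with limiting tolerance $\varepsilon$, all accumulation points of a computable subsequence are $\varepsilon$-global minimizers. Contrary to the published convergence theorem, this can fail for the whole sequence, even with exact subproblem solutions.

For $\varepsilon=0$, the outcome is governed by the decrease $\omega(t)$ of the optimal value that a constraint violation $t$ permits. With one constraint, and apart from one borderline case, a nonoptimal accumulation point exists if and only if $\int_0\omega(t)\,dt/t=\infty$ and the cost of strict feasibility lies strictly between zero and twice the multiplier bound. With two or more constraints, $\int_0\omega(t)\log\log(1/t)\,dt/t<\infty$ guarantees optimality, and no weaker upper bound on $\omega$ does, even for $C^\infty$ data. Under geometrically decreasing errors, changing the rule that decides when the penalty parameter is increased restores convergence for one constraint, but cannot do so for two.

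**Keywords:** global optimization; augmented Lagrangian; shifted hyperbolic penalty; perturbation function; Dini condition

## 1. Introduction

This article examines the limit behavior of a shifted penalty algorithm for the problem

$$\min_{x\in\Omega} f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a compact box and $f:\Omega\to\mathbb R$ and $g:\Omega\to\mathbb R^p$ are continuous. The problem is assumed to be feasible, with optimal value $f^*$. Throughout, $|\cdot|$ is the $\ell_1$ norm, $\|\cdot\|$ is the Euclidean norm, and $y_\pm=\max\{\pm y,0\}$ componentwise.

Powell (1969) proposed to move the origin of a quadratic penalty by adding each observed constraint value to a shift. When the multipliers are safeguarded and the subproblems are solved globally, every accumulation point of the resulting method is an $\varepsilon$-global minimizer, with no regularity beyond continuity (Birgin, Floudas, and Martínez 2010). Birgin, De Marchi, and Mehlitz (2026) obtain global optimality with safeguards that are allowed to grow. In both proofs, the cost that the shift imposes on a feasible point vanishes as the penalty parameter tends to infinity.

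Rocha, Costa, and Fernandes (2016) apply Powell's shift to the hyperbolic penalty of Xavier (2001), which grows linearly. Their Theorem 2.7 asserts the same guarantee for the resulting shifted-HAL algorithm. However, a multiplier $\delta_i$ now charges about $2\delta_i$ more where $g_i=0$ than where $g_i<0$, however large the penalty parameter is.

General convergence theories for globally solved subproblems are available in Wang and Li (2009) and Dolgopolik (2024). Because of this persistent charge, no additive normalization of the shifted hyperbolic term satisfies both axioms (A1) and (A13) of the latter. Other hyperbolic and smoothed $\ell_1$ augmented Lagrangians are analyzed in Birgin, Haeser, et al. (2024) and Birgin, Ferreira, et al. (2026), with different multiplier updates and with KKT points as the target. The counterexample of Kanzow and Steck (2017) concerns the quadratic method without safeguards.

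The present study asks how much the shifts can accumulate, and which property of the problem prevents them from driving the iterates away from the solution. The answer involves two quantities:

$$\omega(t)=f^*-\min\{f(x):x\in\Omega,\ |g(x)_+|\le t\},$$

$$J=\inf\{f(x):x\in\Omega,\ g_i(x)<0\text{ for all }i\}-f^*\in[0,\infty].$$

The function $\omega$ is nondecreasing, and $\omega(t)\to0$ as $t\downarrow0$ by compactness. The number $J$ is the cost of strict feasibility. Consider the conditions

$$\int_0\frac{\omega(t)}{t}\,dt<\infty \tag{D1}$$

and

$$\int_0\frac{\omega(t)}{t}\log\log\frac1t\,dt<\infty, \tag{D2}$$

where only convergence at zero is meant. Let the limiting tolerance be zero, and let $\delta_{\max}$ be the multiplier bound.

- For $p=1$ and $0<J<2\delta_{\max}$, the Dini condition (D1) is necessary and sufficient, problem by problem, for all accumulation points to be optimal (Theorem 3.2).
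- For $p\ge2$, (D1) is no longer sufficient. Condition (D2) is sufficient and is the weakest upper bound on $\omega$ with this property (Theorems 3.3 and 4.4).

In particular, optimality holds for every subanalytic problem, without a constraint qualification, when the limiting tolerance is zero. For positive limiting tolerance it can fail on piecewise linear problems. No criterion of this kind appears to have been given for a shifted penalty method.

Section 2 recalls the algorithm and establishes what holds for all continuous problems. Section 3 derives the convergence criteria, Section 4 contains the examples and sharpness results, and Section 5 concludes.

## 2. The shifted hyperbolic algorithm and its multipliers

### 2.1 Algorithm and basic properties

At iteration $k$, the augmented Lagrangian is

$$\phi_k(x)=f(x)+\sum_{i=1}^p\Big(\delta_i^k+\tau_kg_i(x)+\sqrt{(\delta_i^k+\tau_kg_i(x))^2+(\tau_k\mu_k)^2}\Big).$$

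**Algorithm 1** (shifted-HAL; Rocha, Costa, and Fernandes 2016)

**Require:** $\tau_1\ge1$; $\mu_1,\eta_1>0$; $\gamma>1$; $0<5\gamma_\mu\le1/\gamma$; $0<\gamma_\varepsilon,\gamma_\eta<1$; $\varepsilon_1>\varepsilon\ge0$; $0<\delta_{\max}<\infty$; $\delta^1\in[0,\delta_{\max}]^p$.

For $k=1,2,\dots$:

1. Find $x^k\in\Omega$ with $\phi_k(x^k)\le\min_\Omega\phi_k+\varepsilon_k$.
2. Set, componentwise,
$$w^k=(\delta^k+\tau_kg(x^k))_+,\quad \delta^{k+1}=\min\{w^k,\delta_{\max}\},\quad V^k=\max\{g(x^k),-\delta^{k+1}/\tau_k\}. \tag{2}$$
3. If $\|V^k\|\le\eta_k$ (a *success*), set $\tau_{k+1}=\tau_k$, $\mu_{k+1}=\gamma_\mu\mu_k$, $\varepsilon_{k+1}=\max\{\varepsilon,\gamma_\varepsilon\varepsilon_k\}$ and $\eta_{k+1}=\gamma_\eta\eta_k$.
4. Otherwise, set $\tau_{k+1}=\gamma\tau_k$, $\mu_{k+1}=5\gamma_\mu\mu_k$, $\varepsilon_{k+1}=\varepsilon_k$ and $\eta_{k+1}=\gamma_\eta\eta_1$.

The stopping test is omitted, and a *run* is any infinite sequence produced in this way. The value $\varepsilon=0$ is allowed here, and a run with $\varepsilon=0$ is called *accurate*. Exact minimization in Step 1 gives an accurate run. The iterates of an accurate run also form a run for every $\varepsilon\in(0,\varepsilon_1)$.

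Define

$$\psi_k(x)=f(x)+2|(\delta^k+\tau_kg(x))_+|.$$

Since $\psi_k\le\phi_k\le\psi_k+p\tau_k\mu_k$, every run satisfies

$$\psi_k(x^k)\le\psi_k(x)+e_k\quad\text{for all }x\in\Omega, \tag{3}$$

with the nonincreasing errors $e_k=\varepsilon_k+p\tau_k\mu_k$.

More generally, a *shift sequence* is any sequence starting from $\tau_1$ and $\delta^1$ that satisfies $\tau_{k+1}\in\{\tau_k,\gamma\tau_k\}$, (2), and (3) for some bounded errors $e_k\ge0$. Its *level* $j$ is the set $I_j=\{k:\tau_k=T_j\}$, where $T_j=\tau_1\gamma^j$. The number of elements of $I_j$ is denoted by $n_j$. Finally, let

$$d_k=|w^k|-|\delta^k|,\qquad \Delta(\tau)=f^*-\min_\Omega\big(f+2\tau|g_+|\big),\qquad\Delta_j=\Delta(T_j).$$

Thus $d_k$ is the net amount added to the multipliers before safeguarding. The function $\Delta$ is the gap of the unshifted $\ell_1$ penalty, and it is nonnegative and nonincreasing.

**Properties.** Every shift sequence satisfies the following.

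- **P1:** $|\delta^{k+1}|\le|\delta^k|+d_k$. Hence $\sum_{k\le N}d_k\ge-|\delta^1|$ for all $N$.
- **P2:** $f(x^k)+2d_k\le f^*-\Delta(\tau_k)+e_k$.
- **P3:** $d_k\le\tau_k|g(x^k)_+|\le\tau_k|V^k|\le|w^k|\le C_0$ for a constant $C_0$.
- **P4:** If $\sum_k(d_k)_+<\infty$, then $\limsup f(x^k)\le f^*+\limsup e_k$.
- **P5:** If $\tau_k\to\infty$, then all accumulation points are feasible and
$$\limsup\,\big(f(x^k)+2|w^k|\big)\le f^*+J+\limsup e_k.$$
- **P6:** If $e_k\to0$, all accumulation points are feasible, and $\Delta(\tau)>0$ for all $\tau$, then $\tau_k\to\infty$.
- **P7:** For $k\in I_j$ and every integer $h\le j$,
$$2d_k\le\Delta_{j-h}-\Delta_j+2\gamma^{-h}\tau_k|g(x^k)_+|+e_k.$$

*Proof.* P1 follows from $\delta^{k+1}\le w^k$. For P2, insert
$$|(\delta^k+\tau_kg(x))_+|\le|\delta^k|+\tau_k|g(x)_+|$$
into (3) and minimize over $x$. The first three inequalities of P3 follow componentwise from (2). The last follows from P2, because $f$, $\delta^k$ and $e_k$ are bounded.

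Under the hypothesis of P4, P1 gives $\sum|d_k|<\infty$. Then $d_k\to0$ and P2 applies.

In P5, feasibility follows from P3. If $x$ is strictly feasible, then $\psi_k(x)=f(x)$ for large $k$, and (3) gives the bound.

For P6, suppose that $\tau_k=\bar\tau$ eventually. Feasibility of the accumulation points gives $\liminf f(x^k)\ge f^*$. By P2, $\limsup d_k\le-\Delta(\bar\tau)/2<0$, which contradicts P1.

For P7, combine P2 with $f(x^k)+2T_{j-h}|g(x^k)_+|\ge f^*-\Delta_{j-h}$. ∎

Below, $c$ and $C$ denote positive constants that may depend on the problem and the run, and may change from line to line.

**LEMMA 2.1** *In every run, $\tau_k\mu_k\to0$, $e_k\to\varepsilon$, and all accumulation points are feasible. Moreover:*

*(a) If $\{\tau_k\}$ is bounded, then $\sum_k(d_k)_+<\infty$.*

*(b) If $\tau_k\to\infty$, then for all large $j$,*

$$n_j\ge cj,\qquad \sum_{k\in I_j}(d_k)_+\le Cj\max_{k\in I_j}(d_k)_++C2^{-j}. \tag{4}$$

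*If the run is also accurate, then for some $\theta\in(0,1)$,*

$$e_k\le C\theta^j\quad\text{for all }j\text{ and }k\in I_j. \tag{5}$$

*Proof.* In case (a), all late iterations are successes, so $\|V^k\|$ is bounded by a geometrically decreasing sequence. Summability and feasibility follow from P3.

In case (b), feasibility is part of P5. For $j\ge1$, the $i$th iteration of level $j$ uses the tolerance $\eta_1\gamma_\eta^i$. The last iteration of the level is not a success, so P3 gives $\eta_1\gamma_\eta^{n_j}<C_0/T_j$. Hence $n_j\ge cj$ for large $j$.

All other iterations of the level are successes, and for them P3 gives $d_k\le\sqrt p\,T_j\eta_1\gamma_\eta^i$. Choose an integer $\nu$ with $\gamma\gamma_\eta^\nu\le1/2$. The successes with $i>\nu j$ contribute at most $C2^{-j}$ to the sum in (4), and at most $\nu j+1$ iterations remain. This proves (4).

In both cases there are infinitely many successes, so $\tau_k\mu_k\to0$ and $\varepsilon_k\to\varepsilon$. In case (b), every late level contains a success, which gives (5) with $\theta=\max\{\gamma_\mu,\gamma_\varepsilon\}$. ∎

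The feasibility assertion is Theorem 2.6 of Rocha, Costa, and Fernandes (2016).

### 2.2 Guarantees for continuous problems

By P2, an iterate can exceed $f^*+e_k$ only if the sum of the multipliers decreases. The next result follows by telescoping, as in the drift-plus-penalty analysis of queues (Neely 2010).

**THEOREM 2.2** *Every run has the following properties.*

*(a) The set $\mathcal N=\{k:d_k\ge-1/k\}$ is infinite, and every accumulation point of $\{x^k\}_{k\in\mathcal N}$ is an $\varepsilon$-global minimizer of (1).*

*(b) For each $t>0$, the set $\{k:f(x^k)\ge f^*+t\}$ has upper density at most $\varepsilon/t$.*

*(c) $\limsup f(x^k)\le f^*+\varepsilon+\min\{J,2p\delta_{\max}\}$.*

*Proof.* If $\mathcal N$ were finite, then $\sum d_k=-\infty$, contrary to P1. For $k\in\mathcal N$, P2 gives $f(x^k)\le f^*+e_k+2/k$. This proves (a).

By P1 and P2,
$$\sum_{k\le N}(f(x^k)-f^*)\le2|\delta^1|+\sum_{k\le N}e_k.$$
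By Lemma 2.1, $e_k\to\varepsilon$ and $(f(x^k)-f^*)_-\to0$. Hence $\sum_{k\le N}(f(x^k)-f^*)_+\le\varepsilon N+o(N)$, which gives (b).

In (c), the bound $2p\delta_{\max}$ follows from P2 and $d_k\ge-p\delta_{\max}$. The bound $J$ follows from P5 if $\tau_k\to\infty$, and from Lemma 2.1(a) and P4 otherwise. ∎

*Remark 1.* Membership in $\mathcal N$ is known at iteration $k$. Reporting only these iterates therefore recovers the intended guarantee for every continuous problem. By (c), no selection is needed when $J=0$. This is the case for $C^1$ data satisfying the Mangasarian–Fromovitz condition at some global minimizer.

## 3. Convergence to global minimizers

Conditions (D1) and (D2) are first expressed through the penalty gap. The underlying relation between penalty values and the perturbation function is classical; see Rockafellar (1974) and Burke (1991).

**LEMMA 3.1** *One has $\Delta_j\to0$. Condition (D1) is equivalent to $\sum_j\Delta_j<\infty$, and (D2) is equivalent to $\sum_j\Delta_j\log(j+2)<\infty$.*

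*Proof.* The definitions give $\Delta(\tau)=\sup_{t\ge0}\{\omega(t)-2\tau t\}$. If $H>0$ is an upper bound for $\omega$, then

$$\omega(\tau^{-2})-2/\tau\le\Delta(\tau)\le\omega(H/\tau).$$

Set $\tau=T_j$. Since $\omega$ is monotone, both equivalences follow by splitting the integrals along the geometric sequences $T_j^{-2}$ and $H/T_j$. ∎

### 3.1 One constraint

Let $p=1$. If $g(x^k)<0$, then $d_k\le0$. If $g(x^k)\ge0$, then $d_k=\tau_kg(x^k)$, and P7 with $h=-1$ and $h=1$ gives, for $k\in I_j$ and $j\ge1$,

$$\frac{\Delta_j-\Delta_{j+1}-e_k}{2(\gamma-1)}\le d_k\le\frac{\Delta_{j-1}-\Delta_j+e_k}{2(1-1/\gamma)}. \tag{6}$$

**THEOREM 3.2** *Let $p=1$, and consider any accurate run.*

*(a) If $J=0$, or $J>2\delta_{\max}$, or (D1) holds, then every accumulation point is a global minimizer.*

*(b) If $0<J<2\delta_{\max}$ and (D1) fails, then $\{f(x^k)\}$ has exactly two accumulation values, $f^*$ and $f^*+J$.*

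*Proof.* Recall that $\liminf f(x^k)\ge f^*$. By P2 and the definition of $J$,

$$g(x^k)\ge0\ \Rightarrow\ f(x^k)\le f^*+e_k,\qquad g(x^k)<0\ \Rightarrow\ f(x^k)\ge f^*+J. \tag{7}$$

First, consider (a). The case $J=0$ is Theorem 2.2(c). If $J>2\delta_{\max}$, the same result excludes the second alternative of (7) for large $k$, so $f(x^k)\to f^*$.

Suppose that (D1) holds. By P4, it suffices to prove $\sum(d_k)_+<\infty$, and by Lemma 2.1(a) it may be assumed that $\tau_k\to\infty$. Then (4), (5) and (6) give

$$\sum_k(d_k)_+\le C+C\sum_{j\ge1}j(\Delta_{j-1}-\Delta_j)=C+C\sum_{j\ge0}\Delta_j<\infty.$$

Next, consider (b). Here $\sum\Delta_j=\infty$, so $\Delta$ never vanishes and $\tau_k\to\infty$ by P6. Suppose that $g(x^k)\ge0$ for all large $k$, so that $d_k\ge0$ eventually. Apply the lower bound in (6) to $\lceil cj\rceil$ iterations of each late level $j$. Using (5), one obtains

$$\sum_k(d_k)_+\ge c\sum_{j\ge1}j(\Delta_j-\Delta_{j+1})-C=c\sum_{j\ge1}\Delta_j-C=\infty.$$

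Since $\delta^{k+1}=\min\{\delta^k+d_k,\delta_{\max}\}$, it follows that $w^k\ge\delta^k=\delta_{\max}$ for large $k$. Then P5 gives $2\delta_{\max}\le J$, a contradiction.

Thus $g(x^k)<0$ infinitely often. Along these iterations, $f(x^k)\to f^*+J$ by (7) and Theorem 2.2(c). By Theorem 2.2(b), there are infinitely many other iterations, and along those $f(x^k)\to f^*$. ∎

### 3.2 Several constraints

When $p\ge2$, one multiplier can increase while another decreases. The quantity $\tau_k|g(x^k)_+|$ may then be much larger than $d_k$, and P7 has to be applied across a logarithmic number of levels.

**THEOREM 3.3** *Let $p$ be arbitrary and assume (D2). Then every accumulation point of every accurate run is a global minimizer of (1).*

*Proof.* As before, it suffices to show that $\sum(d_k)_+<\infty$ when $\tau_k\to\infty$. Let $h_j=\lceil3\log j/\log\gamma\rceil$, and take $j_0$ such that $h_j\le j/2$ for $j\ge j_0$. Write $\beta_l=\Delta_{l-1}-\Delta_l\ge0$. By P3, P7 and (5),

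$$2d_k\le\sum_{j-h_j<l\le j}\beta_l+2C_0j^{-3}+C\theta^j\qquad(k\in I_j,\ j\ge j_0).$$

A given $l$ occurs in this sum only if $j<2l$ and $l\le j<l+h_{2l}$. Therefore (4) gives

$$\sum_k(d_k)_+\le C+C\sum_{l\ge1}l\log(l+1)\,\beta_l.$$

The last series converges, because Lemma 3.1 gives

$$\sum_{l\ge1}\beta_l\log\big((l+1)!\big)=\sum_{j\ge0}\Delta_j\log(j+2)<\infty.\qquad∎$$

**COROLLARY 3.4** *If $f$ and $g$ are continuous and subanalytic on $\Omega$, then every accumulation point of every accurate run is a global minimizer.*

*Proof.* The Łojasiewicz inequality (Bierstone and Milman 1988, Theorem 6.4) states the following. If $u$ and $v$ are continuous subanalytic functions on a compact set and $v$ vanishes wherever $u$ does, then $|v|\le C|u|^\kappa$ for some $C,\kappa>0$. Taking $u=|g_+|$ and $v=(f^*-f)_+$ gives $\omega(t)\le Ct^\kappa$, so (D2) holds. ∎

## 4. Examples and sharpness of the conditions

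In this section the parameters of Algorithm 1 are arbitrary but fixed, and $0<b<2\delta_{\max}$.

### 4.1 Two problems with one constraint

**Example 4.1 (exact subproblem solutions).** Let $\chi(x)=e^{-1/x}$ for $x>0$ and $\chi(x)=0$ otherwise. Consider

$$\min_{x\in[-b-1,\,1]}\,-x\quad\text{subject to}\quad\chi(x)-\chi(-b-x)\le0.$$

The feasible set is $[-b-1,0]$, and the unique minimizer is $0$. One has $J=b$ and $\omega(t)=1/\log(1/t)$ for small $t$, so (D1) fails. By Theorem 3.2(b), every accurate run has exactly the accumulation points $0$ and $-b$.

For $\varepsilon<b$, this contradicts Theorem 2.7 of Rocha, Costa, and Fernandes (2016). In the present notation, its proof relies on $\liminf d_k\ge0$, which fails here.

The original stopping test, $V^k=0$ and $f(x^k)\le f^*+\varepsilon$, does not intervene. Indeed, $\phi_k'=-1$ on $[-b,0]$, so an exact minimizer of $\phi_k$ is either infeasible or has $f>b$.

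Assumption A 2.4 of that article might be read as requiring Lagrange multipliers at the accumulation points. In that case, reparametrize $\Omega$ by a smooth increasing homeomorphism whose derivative vanishes at the preimages of $0$ and $-b$. The run is unchanged apart from this relabeling, and both points become KKT points with multiplier zero.

**Example 4.2 (positive limiting tolerance).** Let $0<\varepsilon<b$, $\Omega=[-2,1]$, and

$$f(x)=b\min\{1,x_-\},\qquad g(x)=\delta_{\max}\big(x_+-(x+1)_-\big).$$

Then $f^*=0$, $\omega\equiv0$ and $\min_\Omega\psi_k=\min\{2\delta^k,b\}$. Put $q=\lfloor b/\varepsilon\rfloor+1$ and $h=b/q<\varepsilon$. Solve the subproblems exactly until $\tau_k\mu_k\le\varepsilon-h$. From then on, choose

$$x^k=\begin{cases}h/(2\tau_k\delta_{\max}),&\text{if }2\delta^k+h<b,\\-2,&\text{otherwise.}\end{cases}$$

In both cases $\psi_k(x^k)\le\min\psi_k+h$, so Step 1 is satisfied. The first choice adds $h/2$ to the multiplier, and the second resets it to zero. Eventually $f(x^k)=b$ at every $q$th iteration.

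Thus no condition on $\omega$ secures $\varepsilon$-optimality of all runs when $0<\varepsilon<2\delta_{\max}$. Moreover, the density $1/q$ approaches the bound $\varepsilon/b$ of Theorem 2.2(b) as $b$ increases to a multiple of $\varepsilon$.

### 4.2 A construction with two constraints

With one constraint, a point suited to a later level already competes at the present level, and this gives the upper bound in (6). A second multiplier can remove the competition. In the construction below, points suited to later levels are attractive only when that multiplier is larger than it currently is. One decrease of size $D$ in the objective can then be used on about $\log(1/D)$ consecutive levels.

Let $K=4/(\gamma-1)$ and $B=2K+7$. Let $R$ be an infinite set of positive integers. For $r\in R$, let real numbers $D_r$ and integers $N_r$ satisfy

$$D_r\ge4^{-r},\qquad\sum_{r\in R}D_r<\infty,\qquad1\le N_r\le r,\qquad D_r(4\gamma^2)^{N_r}\to0. \tag{8}$$

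For a fixed $r\in R$, write $D=D_r$, $N=N_r$, and

$$t_i=T_{2^r+i},\qquad A_i=D(4\gamma^2)^i,\qquad\sigma=\frac{D}{2+2N\log\gamma},\qquad\alpha=B\sum_{r'\in R,\ r'>r}D_{r'}.$$

An *offer* is a pair $(a,y)\in\mathbb R\times\mathbb R^2$, standing for the values $f=-a$ and $(g_1,g_2)=y$. Besides the null offer $(0,0)$, there are the following offers in each *block* $r\in R$.

| Offer | Range | $a$ | $y$ |
|---|---|---|---|
| $Z(s)$ | $0\le s\le\delta_{\max}$ | $\alpha+(2K+6+s/\delta_{\max})D$ | $(s+KD,\,-s)/t_0$ |
| $L_l$ | $1\le l\le N$ | $\alpha+2D-2\sigma l\log\gamma$ | $(\sigma-A_l,\,A_l)/t_l$ |
| $U_l$ | $1\le l\le N$ | $\alpha+5D$ | $(A_l+D,\,-A_l)/t_{l+1}$ |

The offers $Z(s)$ reset the second multiplier, the offers $L_l$ load it, and the offers $U_l$ unload it. Every offer in block $r$ satisfies

$$D_r\le a\le B\sum_{r'\ge r}D_{r'},\qquad|y|\le C\gamma^{-2^r},\qquad y_1+y_2\ge c\,r^{-1}4^{-r}\gamma^{-2^r-r}, \tag{9}$$

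where $c$ depends only on $\gamma$ and $\tau_1$.

The problem is defined on $\Omega=[-2,1]$ in four steps.

1. List the points $(-a,y)\in\mathbb R^3$ block by block, in the order $Z(0),Z(\delta_{\max}),L_1,\dots,L_N,U_1,\dots,U_N$.
2. Between consecutive points, except $Z(0)$ and $Z(\delta_{\max})$, insert their componentwise maximum. The resulting sequence $Q_1,Q_2,\dots$ tends to zero.
3. Let $(f,g_1,g_2)$ take the value $Q_\ell$ at $x=1/\ell$, and the values $(0,0,0)$, $(b,0,0)$ and $(b,-1,-1)$ at $x=0$, $-1$ and $-2$, respectively.
4. Join consecutive values by straight segments, each parametrized by a rescaling of one increasing $C^\infty$ bijection of $[0,1]$ whose derivatives all vanish at both ends.

If $p>2$, put $g_i\equiv-1$ for $i>2$.

These functions are continuous, and every offer is attained. Every $x\in[-1,1]$ *lies above* some offer, in the sense that $f(x)\ge-a$ and $(g_1(x),g_2(x))\ge y$. For $x>0$, this offer can be taken nonnull, so $x$ is infeasible. Hence $0$ is the unique global minimizer, $f^*=0$ and $J=b$. By (8) and (9), $\Delta(\tau)>0$ for every $\tau$.

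**LEMMA 4.3** *For this problem, let a shift sequence satisfy $\tau_k\to\infty$, the error bound (5), and*

$$\sum_{r\in R}D_r\sum_{i=1}^{N_r}n_{2^r+i}=\infty. \tag{10}$$

*Then $\limsup f(x^k)=b$.*

*Proof.* By P5, $\liminf f(x^k)\ge0$ and $\limsup(f(x^k)+2|w^k|)\le b$. Thus $\limsup f(x^k)\le b$. Since $b<2\delta_{\max}$, it also follows that $\delta^{k+1}=w^k$ for large $k$. The multipliers with index greater than two eventually vanish and are ignored.

As $f=b$ on $[-2,-1]$, it suffices to derive a contradiction from the assumption that $x^k\ge-1$ for all large $k$.

*Step 1: selected offers.* At iteration $k$, define the *gain* of an offer $O=(a,y)$ by

$$G(O)=a-2\tau_k(y_1+y_2)-2|(\delta^k+\tau_ky)_-|.$$

The norm in the last term is called the *shortage*. At a point where $O$ is attained, $\psi_k=2|\delta^k|-G(O)$.

Choose an offer $O$ above which $x^k$ lies, call it *selected*, and put $z=(\delta^k+\tau_ky)_+$. Then $w^k\ge z$ and

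$$\psi_k(x^k)\ge2|\delta^k|-G(O)+2|w^k-z|.$$

Consequently, (3) gives

$$G(O)\ge G(O')-e_k\ \text{ for every offer }O',\qquad\delta^{k+1}\ge z,\qquad|\delta^{k+1}-z|\le e_k/2. \tag{11}$$

In particular,

$$|\delta^{k+1}|\ge|\delta^k|+\tau_k(y_1+y_2), \tag{12}$$

so $|\delta^k|$ is eventually nondecreasing.

Fix a large $r\in R$, and consider the iterations with $\tau_k=t_i$, $0\le i\le N$. Their errors are at most $C\theta^{2^r}$, which is $o(\sigma)$ and $o(D^2)$ as $r\to\infty$.

The null offer and the offers of later blocks have gain at most $\alpha$. For offers of earlier blocks, (9) gives
$$\tau_k(y_1+y_2)\ge c\,r^{-1}4^{-r}\gamma^{2^{r-1}-r}.$$
This tends to infinity with $r$, so their gains are negative. Thus all offers outside block $r$ have gain at most $\alpha$.

*Step 2: the level $\tau_k=t_0$.* One has $G(Z(s))\le\alpha+6D+Ds/\delta_{\max}$, with equality at $s=\delta_2^k$. Every other offer has gain at most $\alpha+5D$. By (11), the selected offer is some $Z(s)$ with $\delta_2^k-s\le e_k\delta_{\max}/D$. Hence

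$$\delta_2^{k+1}\le e_k\delta_{\max}/D+e_k/2\le D.$$

By (12), such an iteration also makes $|\delta^{k+1}|$ positive. There is therefore a constant $M>0$ with $|\delta^k|\ge M$ for all large $k$. By (8), $r$ may be taken so large that $4A_N\le M$.

*Step 3: the levels $\tau_k=t_i$, $1\le i\le N$.* It is shown by induction on $k$ that

$$\delta_2^k\le3A_i. \tag{13}$$

Step 2 gives (13) at the first of these iterations. Assume that it holds at iteration $k$. Then $\delta_1^k\ge M-3A_i\ge A_i$, so $L_i$ has no shortage and

$$G(L_i)=\alpha+2D-2\sigma(i\log\gamma+1)\ge\alpha+D.$$

The competing offers of the block are estimated as follows.

- For $l\ne i$,
$$G(L_i)-G(L_l)\ge2\sigma\big(\gamma^{i-l}-1-(i-l)\log\gamma\big)\ge c\sigma.$$
- For every $s$, $G(Z(s))\le\alpha+(2K+7-2K\gamma)D=\alpha-D$.
- For $l>i$, the second component of $\tau_ky$ for $U_l$ is $-A_i(4\gamma)^{l-i}/\gamma\le-4A_i$. By (13), the shortage is at least $A_i\ge4D$, so $G(U_l)<\alpha$.

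By (11), the selected offer is either $L_i$ or some $U_l$ with $l\le i$.

Whenever the second multiplier is at least $A_i$ and the penalty parameter is $t_i$ or $t_{i+1}$, the offer $U_i$ has no shortage and has gain at least $\alpha+3D$. Every $L_l$ has gain at most $\alpha+2D$, so no $L_l$ is selected in that situation.

If $L_i$ is selected, it follows that $\delta_2^k<A_i$, and (11) gives $A_i\le\delta_2^{k+1}\le3A_i$. It also follows that the next iteration selects no $L_l$.

If $U_l$ with $l\le i$ is selected, then $A_l\gamma^{i-l-1}\ge4D$, so

$$\delta_2^{k+1}\le(\delta_2^k-4D)_++e_k/2\le3A_i.$$

In this case (12) gives $|\delta^{k+1}|\ge|\delta^k|+D/\gamma$.

Since $A_i$ increases with $i$, (13) is preserved in both cases.

*Step 4: summation.* Of any two consecutive iterations in Step 3, at least one increases $|\delta^k|$ by $D_r/\gamma$ or more. The total increase over block $r$ is therefore at least

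$$\frac{D_r}{\gamma}\Big(\frac12\sum_{i=1}^{N_r}n_{2^r+i}-1\Big).$$

By (8) and (10), these increases have infinite sum. This is impossible, because $|\delta^k|$ is bounded and eventually nondecreasing. ∎

### 4.3 Sharpness for several constraints

**THEOREM 4.4** *Let $p\ge2$, and let $m:(0,1]\to[0,\infty)$ be nondecreasing, with $m(t)\to0$ as $t\downarrow0$ and*

$$\int_0\frac{m(t)}t\log\log\frac1t\,dt=\infty.$$

*Then there is a problem (1) in one variable, with $p$ constraints, $C^\infty$ data and $\omega\le m$ on $(0,1]$, on which every accurate run satisfies $\limsup f(x^k)=f^*+b$.*

*Proof.* Put $\lambda_r=\gamma^{-2^{r+1}}$ and $E_r=m(\lambda_r)-m(\lambda_{r+1})$. Splitting the integral at the points $\lambda_r$ gives $\sum_rr2^rm(\lambda_r)=\infty$. Since $m(\lambda_r)=\sum_{r'\ge r}E_{r'}$, exchanging the order of summation gives $\sum_rr2^rE_r=\infty$. Define

$$D_r=\min\{E_r/B,\,2^{-r}\},\qquad N_r=\Big\lfloor\frac{r\log2}{2\log(4\gamma^2)}\Big\rfloor,\qquad R=\{r\ge r_0:D_r\ge4^{-r}\}.$$

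Here $r_0$ is so large that, for $r\ge r_0$, one has $N_r\ge1$ and the last bound in (9) is at least $\lambda_r$.

The truncation at $2^{-r}$ preserves divergence, because each truncated term of $\sum r2^rD_r$ equals $r$. The indices outside $R$ contribute a finite sum. Hence

$$\sum_{r\in R}r2^rD_r=\infty. \tag{14}$$

Also $D_r(4\gamma^2)^{N_r}\le2^{-r/2}$, so (8) holds. Consider the problem of Section 4.2 with these data.

Suppose that $|g(x)_+|\le t\le1$ and $f(x)<0$. Then $x$ lies above an offer of some block $r$, so $t\ge y_1+y_2\ge\lambda_r$ and

$$-f(x)\le B\sum_{r'\ge r}D_{r'}\le m(\lambda_r)\le m(t).$$

Thus $\omega\le m$.

The points $Q_\ell$ of block $r$ have norm $O(2^{-r})$ and index $\ell=O(r^2)$. Hence $|Q_\ell|\le C2^{-c\sqrt\ell}$. On $[1/(\ell+1),1/\ell]$, the $q$th derivative of $(f,g_1,g_2)$ is $O(\ell^{2q}2^{-c\sqrt\ell})$. All derivatives therefore tend to zero as $x\downarrow0$, and the data are $C^\infty$.

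Finally, every accurate run has $\tau_k\to\infty$ by P6. Lemma 2.1 gives (5) and $n_{2^r+i}\ge c2^r$ for large $r$. Then (14) implies (10), and Lemma 4.3 applies. ∎

For instance, the bound
$$\omega(t)\le\frac{1}{\log(1/t)\,(\log\log(1/t))^{2}}\quad\text{for small }t$$
guarantees optimal accumulation points in accurate runs with one constraint, but not with two.

The factor $j$ in (4) comes from resetting $\eta_k$ in Step 4 of Algorithm 1. The last result shows that a different rule for increasing the penalty parameter removes the difficulty only when $p=1$.

**THEOREM 4.5** *Consider shift sequences with $e_k\le C\theta^k$ for some $\theta\in(0,1)$.*

*(a) If $p=1$ and $\tau_{k+1}=\gamma\tau_k$ for all $k$, then all accumulation points are global minimizers, for every problem (1).*

*(b) If $p\ge2$, there is a continuous problem, depending only on $p$, $\tau_1$, $\gamma$ and $\delta_{\max}$, on which every such sequence has an accumulation point that is not a global minimizer. This holds however $\tau_{k+1}\in\{\tau_k,\gamma\tau_k\}$ is chosen.*

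*Proof.* In (a), each level has one iteration. The upper bound in (6) telescopes and gives $\sum(d_k)_+<\infty$. The claim follows from P4 and P5.

For (b), use the problem of Section 4.2 with $b=\delta_{\max}$ and, for all sufficiently large $r$,

$$D_r=\frac1{r\log^2r},\qquad N_r=\Big\lfloor\frac{\log r}{2\log(4\gamma^2)}\Big\rfloor.$$

Then (8) holds and $\sum D_rN_r=\infty$. If $\{\tau_k\}$ is bounded, P6 shows that some accumulation point is infeasible. If $\tau_k\to\infty$, then $n_j\ge1$ gives (10), and $k>j$ on $I_j$ gives (5). Lemma 4.3 then yields $\limsup f(x^k)=b>f^*$. ∎

## 5. Conclusions

In a shifted penalty of linear growth, small constraint violations accumulate in the multipliers, and a large penalty parameter does not remove their effect. For continuous problems, the shifted-HAL algorithm retains its $\varepsilon$-optimality guarantee along a subsequence that can be identified during the run.

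For accurate runs, the whole sequence is governed by a Dini condition when there is one constraint and $0<J<2\delta_{\max}$. With several constraints, the sharp worst-case condition has an additional factor $\log\log(1/t)$. The failures exhibited are asymptotic and require $J>0$, so they do not bear on the numerical results reported for the algorithm.

Two questions are not settled here: the case $p=1$ and $J=2\delta_{\max}$ when (D1) fails, and a problem-by-problem characterization for $p\ge2$.
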